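# Dynamic Active Average Consensus without Dwell Time: Exact Conditions for the Chung–Kia Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the time-varying weights for which the dynamic active weighted average consensus algorithm of Chung and Kia is stable on a fixed connected undirected graph. The weights may be any nonnegative locally integrable functions. We prove that the internal dynamics is uniformly exponentially stable if and only if the total weight is persistently exciting and, in each time window, at most one agent has a persistently excessive weight. The same conditions are necessary and sufficient for the tracking error and the integrator state to be bounded for all inputs of bounded spread and bounded rate. They also yield an error bound that does not count the switches. For bounded weights whose sum is bounded away from zero, we give explicit overshoot and decay constants. Their ratio is optimal up to an absolute factor, in the worst case over graphs of given size and algebraic connectivity. For bounded, persistently exciting weights and an explicit range of stepsizes, we also remove the dwell time from the discrete-time implementation and apply the result to containment control.

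## I. Introduction

We study how freely the agents of a network may change their roles in dynamic active weighted average consensus. In this problem, an agent carries a positive weight while it has a measurement and zero weight otherwise, and every agent must follow the weighted average of the measurements. Constant equal weights give the usual dynamic average consensus problem [2], [3].

Early solutions [4], [5] need bounded inputs and roles that are fixed or change smoothly. Chung and Kia [1] introduced a proportional-integral algorithm that tolerates abrupt changes. Their main theorem [1, Theorem 3] bounds the tracking error when the weights are piecewise constant, some agent is always active, and the switching has an average dwell time. The constants in that bound are not specified, and every switch adds a term to it.

The algorithm has a primal-dual structure, for which explicit rates are known [6], [7]. In particular, the Lyapunov function of Qu and Li [6] already handles arbitrary switching if the weights are bounded and their sum is bounded away from zero. It gives no necessary condition, and its rate deteriorates with the squared condition number of the graph.

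In this paper, we replace the hypotheses of [1, Theorem 3] by two conditions that are necessary and sufficient for uniform exponential stability (Theorem 3). They involve neither the graph nor the switching times. They allow unbounded weights as well as periods with no active agent. Under these conditions we recover the bound of [1] and prove a second bound that contains no sum over switches. We then give explicit constants for bounded weights, with matching worst-case lower bounds (Theorem 4), and characterize non-uniform convergence (Theorem 5).

Our first condition is a cooperative form of persistency of excitation [8], [9]. The second is related to overdamping, which was characterized for a scalar oscillator by Smith [10] and by Hatvani, Krisztin and Totik [11]. Uniform stability is studied in [12] and classes of coupled oscillators in [13]. The integral in Theorem 5 is Smith's. Here, however, $N$ estimates interact with only $N-1$ integrator modes, and the outcome is different: one agent may be overdamped, but two may not.

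Our next contribution concerns discrete time, where [1, Theorem 5] needs finitely many modes and a sufficiently long dwell time. We remove both requirements for bounded weights and an explicit range of stepsizes (Theorem 7). The tool is the circle criterion, applied to an algorithm in the manner of [14]. The result gives a containment guarantee for observation sets that may change at every step.

## II. Notations and Preliminaries

Throughout, $\mathcal G$ is a fixed, weighted, connected undirected graph on $N\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and pseudoinverse $L^\dagger$. We write $\mathbf 1$ for the vector of ones, $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$, and $\bar z=\frac1N\mathbf 1^\top z$. Norms are Euclidean, and $(z,z')$ denotes a stacked vector. Differential equations and inequalities hold almost everywhere.

**Lemma 1.** *Let $E=\operatorname{Diag}(\eta_1,\dots,\eta_N)$ with $\eta_i\ge0$. Then*
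$$E+L\succeq\sigma I,\qquad \sigma=\frac1N\sum_{i=1}^N\frac{\lambda_2\eta_i}{\lambda_2+\eta_i}.$$
*Also, $\|z-z_i\mathbf 1\|\le\sqrt N\|\Pi z\|$ for every $z\in\mathbb R^N$ and every $i$.*

*Proof.* By Cauchy–Schwarz, $(\mathbf 1^\top z)^2\le z^\top(E+\lambda_2I)z\cdot\sum_i(\lambda_2+\eta_i)^{-1}$. Since $L\succeq\lambda_2\Pi$,
$$z^\top(E+L)z\ge\Big(1-\frac1N\sum_i\frac{\lambda_2}{\lambda_2+\eta_i}\Big)z^\top(E+\lambda_2I)z\ge\sigma\|z\|^2 .$$
For the second claim, use $\|z-z_i\mathbf 1\|^2=\|\Pi z\|^2+N(\Pi z)_i^2$ and $(\Pi z)_i^2\le(1-\frac1N)\|\Pi z\|^2$. ∎

We also use the following case of the strict discrete-time Kalman–Yakubovich–Popov (KYP) lemma [15]. Let $M$ be a Schur matrix, $B$ a column vector, $\beta>0$, and $G(z)=B^\top(zI-M)^{-1}B$. If $\operatorname{Re}G(z)+1/\beta>0$ for all $|z|=1$, then there are $P\succ0$ and $\epsilon>0$ such that, for all $\xi$ and $u$,
$$(M\xi-Bu)^\top P(M\xi-Bu)-\xi^\top P\xi\le-2uB^\top\xi+\frac2\beta u^2-\epsilon\|\xi\|^2. \tag{1}$$

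## III. Problem Definition

Agent $i$ has a locally Lipschitz reference $r_i(t)$ and a locally integrable weight $\eta_i(t)\ge0$. It is *active* when $\eta_i(t)>0$. The signal to be tracked is
$$\mathsf{avg}(t)=\frac{\sum_i\eta_i(t)r_i(t)}{\sum_i\eta_i(t)},$$
with the convention $\mathsf{avg}=\bar r$ when no agent is active. Let $E(t)=\operatorname{Diag}(\eta_1(t),\dots,\eta_N(t))$ and $w=E(r-\mathsf{avg}\,\mathbf 1)$, so that $\mathbf 1^\top w=0$. The algorithm of [1] is
$$\dot x=-E(x-r)-Lx-Lv+E\dot r,\qquad \dot v=Lx, \tag{2}$$
with arbitrary $x(0),v(0)\in\mathbb R^N$.

**Problem 1.** Find all weights for which (2) forgets its initial state uniformly exponentially. Find all weights for which it keeps $x-\mathsf{avg}\,\mathbf 1$ and $v$ bounded whenever the differences $r_i-r_j$ and the rates $\dot r_i$ are bounded.

We show that the two classes coincide, and then turn to discrete time and containment.

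## IV. Continuous-Time Dynamic Active Average Consensus

The mean $\bar v$ is constant and does not affect $x$. The internal dynamics of (2) is therefore
$$\dot e=-(E+L)e-Lp,\qquad\dot p=Le,\qquad(e,p)\in\mathbb R^N\times\mathbf 1^\perp. \tag{3}$$
With $g=L(e+p)$, its first equation reads $\dot e_i=-\eta_ie_i-g_i$. Along (3),
$$\frac d{dt}\|(e,p)\|^2=-2e^\top(E+L)e, \tag{4}$$
so the transition matrix satisfies $\|\Phi(t,s)\|\le1$ for $t\ge s$. Uniform exponential stability means that, for some $\kappa,\rho>0$,
$$\|\Phi(t,s)\|\le\kappa\,\mathrm e^{-\rho(t-s)},\qquad t\ge s\ge0. \tag{5}$$

**Assumption 1.** There are $T,\alpha>0$ such that $\int_t^{t+T}\sum_i\eta_i\ge\alpha$ for all $t\ge0$.

**Assumption 2.** There are $T\ge h>0$ such that, for every $t\ge0$, each agent $i$, with at most one exception, has an interval $I\subset[t,t+T]$ of length $h$ with $\int_I\eta_i\le1$.

The interval may depend on the agent, and the exceptional agent may depend on $t$. Bounded weights always satisfy Assumption 2. Both assumptions persist when $T$ is increased or $h$ is decreased, so we take a common $T$ and $h\le1/\lambda_N$.

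**Lemma 2.** *Under Assumptions 1 and 2, (5) holds with $\kappa=2$ and $\rho=D_0/(2T)$, where*
$$\varepsilon=\frac{\lambda_2h}{20N},\qquad D_0=\min\Big\{\frac{\alpha\varepsilon^2}N,\ \frac{\lambda_2\varepsilon^3}{2\lambda_NN^{3/2}},\ \frac{\varepsilon^4}{2T\lambda_N}\Big\}.$$

*Proof.* Note that $\varepsilon\le1/40$ and $D_0\le\varepsilon^2$. Take a solution with unit norm at time $s$, and shift time so that $s=0$. Then $\|g\|\le2\lambda_N$ for $t\ge0$. Let $D=\int_0^{2T}e^\top(E+L)e$, and suppose for contradiction that $D\le D_0$. By Cauchy–Schwarz,
$$\int_0^{2T}\|Le\|\le\sqrt{2T\lambda_ND}\le\varepsilon^2. \tag{6}$$

We first show that $e$ is small. By Assumption 1, there are $i$ and $t_0\in[0,T]$ with $e_i(t_0)^2\le D/\alpha\le\varepsilon^2/N$. Put $\tau_0=\varepsilon/(2\lambda_N\sqrt N)\le T$. Whatever the size of $\eta_i$, we have $\frac d{dt}|e_i|\le|g_i|$. Hence $|e_i|\le2\varepsilon/\sqrt N$ on $[t_0,t_0+\tau_0]$. This interval contains a time $t_1$ with
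$$\|\Pi e(t_1)\|^2\le\frac{D}{\lambda_2\tau_0}\le\frac{\varepsilon^2}{N}.$$
Lemma 1 gives $\|e(t_1)\|\le3\varepsilon$. Now integrate $\frac d{dt}\|e\|^2=-2e^\top(E+L)e-2p^\top Le$ from $t_1$ in either direction. By (6), $\|e\|^2\le9\varepsilon^2+2D+2\varepsilon^2$, so $\|e\|\le4\varepsilon$ on $[0,2T]$.

Next we bound $q=Lp(0)$. By (6), $\|p(t)-p(0)\|\le\varepsilon^2$ on $[0,2T]$. Let $i$ be an agent that has an interval $I\subset[0,T]$ as in Assumption 2. Then
$$\int_I|g_i-q_i|\le(1+h\lambda_N)\varepsilon^2\le2\varepsilon,\qquad\Big|\int_Ig_i\Big|=\Big|\int_I(\dot e_i+\eta_ie_i)\Big|\le12\varepsilon.$$
Thus $|q_i|\le14\varepsilon/h$ for $N-1$ agents. Since $\mathbf 1^\top q=0$, the remaining entry is at most $N-1$ times this bound, and so $\|q\|\le14N\varepsilon/h$. It follows that $\|p(0)\|\le\|q\|/\lambda_2\le0.7$. Together with $\|e(0)\|\le0.1$, this contradicts the unit norm.

Hence $D>D_0$, and (4) gives $\|\Phi(s+2T,s)\|\le\mathrm e^{-D_0}$ for every $s$. Iterating, and using $\|\Phi\|\le1$ and $\mathrm e^{D_0}\le2$, proves the claim. ∎

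We call the inputs *$(R,\gamma)$-bounded around* a locally Lipschitz scalar function $y$ if $|\dot y|\le\gamma$, and $|r_i-y|\le R$ and $|\dot r_i|\le\gamma$ whenever agent $i$ is active. Inputs with bounded differences and rates have this property with $y=\bar r$. The inputs themselves need not be bounded.

**Theorem 3.** *For nonnegative locally integrable weights, the following are equivalent.*

*(a) Assumptions 1 and 2 hold.*

*(b) The estimate (5) holds for some $\kappa,\rho>0$.*

*(c) There are $\kappa,\rho,\Gamma>0$ such that, whenever the inputs are $(R,\gamma)$-bounded around $y$, every solution of (2) satisfies*
$$\|(x-y\mathbf 1,\Pi v)(t)\|\le\kappa\,\mathrm e^{-\rho t}\|(x-y\mathbf 1,\Pi v)(0)\|+\sqrt N\Big(\Gamma(R+\gamma)+\frac\kappa\rho\gamma\Big). \tag{7}$$

*(d) For the inputs $r_i(t)=t+i$, some solution of (2) has $x-\mathsf{avg}\,\mathbf 1$ and $v$ bounded.*

*In (c) one may use any $\kappa,\rho$ satisfying (5), with $\Gamma=1+\sqrt2\lambda_N\kappa/\rho$.*

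*Moreover, suppose (5) holds and that $\mathsf{avg}$ and $w$ are right-continuous and piecewise absolutely continuous, with jumps $\Delta\mathsf{avg}_k,\Delta w_k$ at a locally finite set of times $t_k>0$. Then, with $\kappa_s=\kappa\max\{1,1/\lambda_2\}$,*
$$\begin{aligned}|x_i(t)-\mathsf{avg}(t)|\le{}&\kappa_s\mathrm e^{-\rho t}\|(x-\mathsf{avg}\,\mathbf 1,\,Lv-w)(0)\|\\&+\kappa_s\sum_{t_k\le t}\mathrm e^{-\rho(t-t_k)}\|(\Delta\mathsf{avg}_k\mathbf 1,\Delta w_k)\|\\&+\frac{\kappa_s}\rho\operatorname*{ess\,sup}_{[0,t]}\|(E\dot r-\dot{\mathsf{avg}}\,\mathbf 1,\dot w)\|.\end{aligned} \tag{8}$$

*Proof.* (a)⇒(b) is Lemma 2.

(b)⇒(c). Let $e=x-y\mathbf 1$, $p=\Pi v$ and $d=r-y\mathbf 1+\dot r$. Then
$$\dot e=-(E+L)e-Lp+Ed-\dot y\mathbf 1,\qquad\dot p=Le. \tag{9}$$
The input $Ed$ may be unbounded, so we absorb it in a filter. Define $\dot\xi=-E(\xi-d)$ with $\xi(0)=0$, that is,
$$\xi_i(t)=\int_0^t\eta_i(\tau)\,\mathrm e^{-\int_\tau^t\eta_i}\,d_i(\tau)\,d\tau .$$
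The kernel has mass at most one and vanishes when agent $i$ is passive. Hence $|\xi_i|\le R+\gamma$. The pair $(e-\xi,p)$ obeys (3) with the additive input $(-L\xi-\dot y\mathbf 1,\,L\xi)$, whose norm is at most $\sqrt N(\sqrt2\lambda_N(R+\gamma)+\gamma)$. Variation of constants, (5) and the bound on $\xi$ give (7).

(c)⇒(d). Take $y=t$, $R=N$ and $\gamma=1$. Then use that $\mathsf{avg}-t\in[1,N]$ and that $\bar v$ is constant.

(d)⇒(a). The vector $z=x-r-\mathbf 1$ is bounded and satisfies $\dot z=-Ez-f$. Here $f=\mathbf 1+L(x+v)$ is bounded and $\mathbf 1^\top f=N$. Let $K\ge1$ bound the absolute values of all entries of $z$, $f$ and $L^\dagger v$, and set
$$T=4K+2,\qquad h=\frac1{6K(1+T)}.$$
Integrating $\mathbf 1^\top\dot z$ over $[t,t+T]$ gives $NT\le2NK+K\int_t^{t+T}\sum_i\eta_i$. So Assumption 1 holds with $\alpha=2N$.

Suppose agent $i$ has no interval as in Assumption 2 within $[t,t+T]$. Then $\int_s^\tau\eta_i\ge(\tau-s)/h-1$ for $t\le s\le\tau\le t+T$. Variation of constants gives
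$$|z_i(\tau)|\le3K\mathrm e^{-(\tau-t)/h}+3Kh,\qquad\int_t^{t+T}|z_i|\le3Kh(1+T)=\tfrac12 .$$
If two agents $i>j$ had this property, integrating
$$\frac d{dt}\big((L^\dagger v)_i-(L^\dagger v)_j\big)=x_i-x_j=i-j+z_i-z_j$$
would give $4K\ge T-1=4K+1$. So Assumption 2 holds.

Finally, the pair $(x-\mathsf{avg}\,\mathbf 1,\,L^\dagger(Lv-w))$ obeys (3) with input $(E\dot r-\dot{\mathsf{avg}}\,\mathbf 1,-L^\dagger\dot w)$ and jumps $-(\Delta\mathsf{avg}_k\mathbf 1,L^\dagger\Delta w_k)$. Variation of constants and $\|L^\dagger\|=1/\lambda_2$ give (8). ∎

Inequality (8) is the conclusion of [1, Theorem 3], now without a dwell time. Its jump sum can grow in proportion to the switching frequency. In contrast, (7) has no such term. Adding $R$ to its right side bounds $|x_i-\mathsf{avg}|$ whenever some agent is active. An error of order $R$ is unavoidable, because $\mathsf{avg}$ can jump by $2R$ while $x$ is continuous. The proof also explains Assumption 2: two agents held tightly to different references wind up the integrator.

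Any switching within a compact set of nonzero weight matrices satisfies (a). Some restriction of this kind is implicit in [1]. Indeed, the weights $\eta_i=2^{-k}$ on $[k,k+1)$ have dwell time one but violate Assumption 1, and the weights $\eta_i=2^k$ violate Assumption 2.

For bounded weights, the constants can be made much better than those of Lemma 2. We use a Lyapunov function with a cross term, as in [6], but choose that term separately for each Laplacian mode.

**Theorem 4.** *Suppose $0\le\eta_i(t)\le b$ with $b>0$. Let $\sigma(t)$ be as in Lemma 1 and $\nu=\lambda_2^2/(\lambda_2+b)$.*

*(i) For all $t\ge s\ge0$,*
$$\|\Phi(t,s)\|\le\sqrt3\exp\Big(-\frac16\int_s^t\min\{\sigma(\tau),\nu\}\,d\tau\Big). \tag{10}$$
*Whenever (5) holds, (7) holds with $\Gamma=8(1+b/\lambda_2)$.*

*(ii) If also $\sum_i\eta_i(t)\ge a$, where $0<a\le b$, then (5) holds with*
$$\kappa=\sqrt3,\qquad\rho=\frac1{6\tau_*},\qquad\tau_*=\frac Na+\frac N{\lambda_2}+\frac b{\lambda_2^2}.$$

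*(iii) Suppose $\kappa,\rho$ satisfy (5) for all piecewise constant weights as in (ii). Then, on every graph,*
$$\frac1\rho\ge\max\Big\{\frac Na,\ \frac{\lambda_2+b}{2\lambda_2^2}\Big\}.$$
*On a complete graph with equal edge weights, $\kappa/\rho\ge\tau_*/39$.*

*Proof.* (i) Let $H=E+L$, $Q=L(L+bI)^{-1}$ and $W=\|(e,p)\|^2+p^\top Qe$. Since $0\preceq Q\preceq I$,
$$\tfrac12\|(e,p)\|^2\le W\le\tfrac32\|(e,p)\|^2.$$
Define $X,Y,Z\ge0$ by $X^2=e^\top He$, $Y^2=p^\top QLp$ and $Z^2=X^2+Y^2$. We have $LQ\preceq H$ and $QHQ\preceq Q(L+bI)Q=QL$. Along (3), therefore,
$$\dot W=-2X^2+e^\top LQe-p^\top QHe-Y^2\le-X^2+XY-Y^2\le-\tfrac12Z^2. \tag{11}$$
Since $X^2\ge\sigma\|e\|^2$ and $Y^2\ge\nu\|p\|^2$, we get $Z^2\ge\frac23\min\{\sigma,\nu\}W$. This proves (10).

Now consider the zero-state response of (9) to the input $Ed$ alone. This input adds to $\dot W$ the term
$$(2e+Qp)^\top Ed\le(2X+Y)\sqrt{d^\top Ed}\le Z\sqrt{5N\bar\eta}\,(R+\gamma).$$
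With $\theta=\lambda_2/(\lambda_2+b)$, we have $\sigma\ge\theta\bar\eta$ and $\nu\ge\theta^2\bar\eta$. So $Z^2\ge\frac23\theta^2\bar\eta W$, and $\dot W\le0$ whenever $W\ge30N(R+\gamma)^2/\theta^2$. The response thus has norm at most $8\sqrt N(R+\gamma)/\theta$. The responses to the initial state and to $\dot y\mathbf 1$ are bounded by (5), and superposition gives (7).

(ii) We have $\sum_i\frac{\eta_i}{\lambda_2+\eta_i}\ge\frac a{\lambda_2+a}$, so $1/\sigma\le N/a+N/\lambda_2\le\tau_*$. Also $1/\nu\le\tau_*$. Now apply (10).

(iii) For $E=(a/N)I$, the state $(\mathbf 1,0)$ decays at rate $a/N$. For $E=bI$, the $\lambda_2$-mode has characteristic polynomial $s^2+(\lambda_2+b)s+\lambda_2^2$. Whether its roots are real or complex, one has real part at least $-2\lambda_2^2/(\lambda_2+b)$. This gives the bounds on $1/\rho$.

On the complete graph $L=\lambda_2\Pi$. Since $\kappa\ge1$, it remains to show that $\kappa/\rho\ge N/(36\lambda_2)$. Rescale time so that $\lambda_2=1$. For $N<18$, the claim follows from $1/\rho\ge1/2$.

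Otherwise let $n=\lfloor N/18\rfloor\ge N/36$. For $k=1,\dots,n$, let agent $k$ alone be active on $[k-1,k)$, with weight $a$. Start from $(e,p)=(\mathbf 1,0)$. Then $\|(e,p)\|^2\le N$, $|\bar e|\le1$, and
$$\dot e_i=-(1+\eta_i)e_i-p_i+\bar e,\qquad\dot p_i=e_i-\bar e.$$
At time $k-1$, agents $k,\dots,N$ have identical states. There are at least $N/2$ of them, so $\|(e_k,p_k)\|\le\sqrt2$ at that time. The displayed equations also give $\frac d{dt}\|(e_k,p_k)\|\le\sqrt2$. Hence
$$N\big(\bar e(k-1)-\bar e(k)\big)=\int_{k-1}^k\eta_ke_k=e_k(k-1)-e_k(k)+\int_{k-1}^k(\bar e-e_k-p_k)\le3\sqrt2+4<9.$$
It follows that $\bar e(n)\ge1/2$, so $\kappa\,\mathrm e^{-\rho n}\ge1/2$. Therefore $\kappa/\rho\ge\mathrm e^{\rho n}/(2\rho)\ge n$. ∎

If $a\le\lambda_2$ or $b\ge N\lambda_2$, the rate in (ii) is thus optimal on every graph, up to an absolute factor. For comparison, the argument of [6, Theorem 1] gives the rate
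$$\frac18\min\Big\{\frac{\lambda_2^2}{\lambda_N+b},\ \frac{\mu\lambda_2^2}{\lambda_N^2}\Big\}$$
when $E+L\succeq\mu I$. On a ring with unit edge weights and $a=b=1$, this is $O(N^{-6})$. Theorem 4 shows that the true worst-case rate is $\Theta(N^{-4})$.

We close the section by dropping uniformity. Define
$$m_i(t)=\int_0^t\mathrm e^{-\int_s^t\eta_i}\,ds,\qquad\text{so that}\qquad\dot m_i=1-\eta_im_i .$$

**Theorem 5.** *Let the weights be nonnegative and locally integrable. Every solution of (3) satisfies $e(t)\to0$ if and only if $\int_0^\infty\bar\eta=\infty$. Every solution satisfies $(e,p)(t)\to0$ if and only if, in addition, $\int_0^\infty m_i<\infty$ for at most one agent.*

*Proof.* *Necessity.* Suppose a function solves (3) up to an integrable residual. Since $\|\Phi\|\le1$, the exact solution that agrees with it at a sufficiently late time stays as close to it as we wish from then on.

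If $\int_0^\infty\bar\eta<\infty$, apply this to the constant $(\mathbf 1,0)$. We obtain a solution with $e\not\to0$. If $m_i$ and $m_j$ are integrable for some $i\ne j$, let $q$ have entries $q_i=1$, $q_j=-1$ and zeros elsewhere. Put $p^*=L^\dagger q$ and $e^*_k=-q_km_k$. The residual of $(e^*,p^*)$ is $(Le^*,-Le^*)$, which is integrable. We obtain a solution with $p\not\to0$.

*Convergence of $e$.* By (4), $e$, $p$ and $g$ are bounded, while $\eta_ie_i^2$ and $e^\top Le$ are integrable. In the identity
$$\frac d{dt}(e_i|e_i|)=-2\eta_ie_i|e_i|-2g_i|e_i|, \tag{12}$$
the first term on the right is integrable and the second is bounded. So $e_i|e_i|$ is uniformly continuous, and hence so is $e_i$. Barbalat's lemma gives $\Pi e\to0$. Since $|\dot{\bar e}+\bar\eta\bar e|\le\bar\eta\|\Pi e\|$,
$$|\bar e(t)|\le\mathrm e^{-\int_s^t\bar\eta}|\bar e(s)|+\sup_{\tau\ge s}\|\Pi e(\tau)\|.$$
Thus $\int_0^\infty\bar\eta=\infty$ implies $e\to0$.

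*Convergence of $p$.* Given $e\to0$, (4) shows that $\|p\|$ converges. Suppose $p$ has a limit point $p^*\ne0$. Let $q=Lp^*$ and $S=\{i:q_i\ne0\}$. Since $q\ne0$ and $\mathbf 1^\top q=0$, the set $S$ has at least two elements. We show that $m_i$ is integrable for each $i\in S$.

Choose a small closed ball $\mathcal B$ centered at $p^*$ and $c>0$ such that $\operatorname{sgn}(q_i)g_i(t)\ge c$ for all $i\in S$ whenever $t$ is large and $p(t)\in\mathcal B$. If $s$ is large and $p$ stays in $\mathcal B$ on $[s,t]$, then (12) gives
$$c\int_s^t|e_i|\le\int_s^\infty\eta_ie_i^2+\sup_{\tau\ge s}e_i(\tau)^2,\qquad i\in S.$$
The right side tends to zero as $s\to\infty$. Also,
$$\|p(t)-p^*\|^2=\|p(s)-p^*\|^2+\big(\|p(t)\|^2-\|p(s)\|^2\big)-2\int_s^tq^\top e.$$
Take $s$ large with $p(s)$ close to $p^*$. All three terms on the right are then small, uniformly in such $t$, so $p$ never reaches the boundary of $\mathcal B$ after time $s$. Consequently $e_i$ is integrable for each $i\in S$.

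Fix $i\in S$, say with $q_i>0$; the other sign is symmetric. After time $s$ we have $\dot e_i\le-\eta_ie_i-c$, so $e_i(s')<0$ for some $s'\ge s$. Choose $c'\in(0,c]$ with $(e_i+c'm_i)(s')\le0$. Since
$$\frac d{dt}(e_i+c'm_i)\le-\eta_i(e_i+c'm_i),$$
we have $c'm_i\le|e_i|$ on $[s',\infty)$. Thus at least two of the $m_i$ are integrable, contrary to the hypothesis. ∎

For example, let $\eta_i=(1+t)^{s_i}$ with $s_1\ge s_2\ge\dots\ge s_N$. By Theorem 3, (3) is uniformly exponentially stable exactly when $s_1\ge0\ge s_2$. Since $m_i\sim t^{-s_i}$ for $s_i>0$, Theorem 5 shows that it is asymptotically stable exactly when $s_1\ge-1$ and $s_2\le1$.

## V. Discrete-Time Dynamic Active Average Consensus

Let $\Delta$ now denote the forward difference. With stepsize $\delta>0$, consider
$$\Delta x=-\delta\big(E(x-r)+Lx+Lv\big)+f,\qquad\Delta v=\delta Lx. \tag{13}$$
The implementation in [1] is the case $f=\Delta(Er)$. We allow any feedforward sequence $f$. The internal dynamics is the Euler discretization of (3), and we write $\Phi(k,j)$ for its transition matrix. Put $\phi(\ell)=2-\ell+\ell^2/2$.

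**Lemma 6.** *Let $b>0$, and suppose*
$$\delta(\lambda_N+b/5)<1. \tag{14}$$
*If*
$$\delta b<\phi(\delta\lambda_N), \tag{15}$$
*then there are $\kappa_0,c>0$, depending only on $L,b,\delta$, such that all weight sequences with values in $[0,b]$ satisfy*
$$\|\Phi(k,j)\|\le\kappa_0\exp\Big(-c\sum_{l=j}^{k-1}\bar\eta(l)\Big),\qquad k\ge j\ge0.$$
*If (15) fails, the internal dynamics with $E\equiv bI$ is not asymptotically stable.*

*Proof.* Assume (15), and choose $\beta$ with $\delta b<\beta<\min\{\phi(\delta\lambda_N),5(1-\delta\lambda_N)\}$. Let $u=\delta Ee$, and let hats denote coordinates in an orthonormal eigenbasis of $L$. Then $\Delta\hat e_1=-\hat u_1$. For $j\ge2$, the pair $\xi_j=(\hat e_j,\hat p_j)$ obeys
$$\xi_j(k+1)=M\xi_j(k)-B\hat u_j(k),\qquad M=\begin{bmatrix}1-\ell&-\ell\\\ell&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},$$
where $\ell=\delta\lambda_j\in(0,1)$. The eigenvalues of $M$ have squared modulus $1-\ell+\ell^2<1$. By monotonicity, $\beta<\min\{\phi(\ell),5(1-\ell)\}$.

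We check the frequency condition of the KYP lemma. We have $G(1)=0$. For $z\ne1$ on the unit circle, $1/G=z-1+\ell+\ell^2/(z-1)$. With $\chi=1-\operatorname{Re}z\in(0,2]$,
$$\operatorname{Re}\frac1G=\ell-\frac{\ell^2}2-\chi,\qquad\Big(\operatorname{Im}\frac1G\Big)^2=\frac{2-\chi}\chi\Big(\chi-\frac{\ell^2}2\Big)^2.$$
The condition is immediate unless $\chi>\ell-\ell^2/2$. In that case we must show that $F=|1/G|^2+\beta\operatorname{Re}(1/G)$ is positive. Put
$$A=2-2\ell+2\ell^2-\beta,\qquad C=\ell+\ell^2-\beta(1-\ell/2).$$
Expansion gives the two expressions
$$F=(2-\chi)\Big(\ell-\frac32\ell^2+\frac{\ell^4}{4\chi}\Big)+(\phi(\ell)-\beta)\Big(\chi-\ell+\frac{\ell^2}2\Big)=A\chi+\frac{\ell^4}{2\chi}-\ell C.$$

For $\ell\le0.692$, we have $1-\frac32\ell+\frac18\ell^3>0$, so the first expression is positive.

For $\ell>0.692$, write $\beta=\vartheta(1-\ell)$ with $0<\vartheta<5$. Then
$$2\ell^2A-C^2=(1-\ell)^2\big[3\ell^2+\ell(2+\ell)\vartheta-(1-\ell/2)^2\vartheta^2\big].$$
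The bracket is concave in $\vartheta$ and positive at $\vartheta=0$. At $\vartheta=5$ it equals $\frac74\ell^2+35\ell-25>0$. Hence $2\ell^2A>C^2$, and the second expression gives $F\ge\ell^2\sqrt{2A}-\ell C>0$.

Let $P_j$ be the matrices supplied by (1), and set $W=\hat e_1^2+\sum_{j\ge2}\xi_j^\top P_j\xi_j$. Since $\beta<2$, we have $\Delta(\hat e_1^2)\le-2\hat u_1\hat e_1+2\hat u_1^2/\beta$. Summing over the modes and using $\|u\|^2\le\delta b\,u^\top e$, we get, for some $\epsilon>0$,
$$\Delta W\le-2\delta(1-\delta b/\beta)\,e^\top Ee-\epsilon\big(\|\Pi e\|^2+\|p\|^2\big).$$
By Lemma 1, $e^\top Ee+\lambda_N\|\Pi e\|^2\ge\frac{\lambda_2}{\lambda_2+b}\bar\eta\|e\|^2$. Since also $\bar\eta\le b$, there is $c>0$ with $\Delta W\le-2c\bar\eta W$. This proves the estimate.

For $E\equiv bI$ and $\ell=\delta\lambda_N$, the last mode has characteristic polynomial $(z-1)^2+(\delta b+\ell)(z-1)+\ell^2$. Its value at $z=-1$ is $2(\phi(\ell)-\delta b)$. If (15) fails, it therefore has a real root $z\le-1$. ∎

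**Theorem 7.** *Let $0\le\eta_i(k)\le b$, and let (14) and (15) hold. Suppose $\sum_{l=k}^{k+T-1}\sum_i\eta_i(l)\ge\alpha>0$ for some integer $T\ge1$ and all $k$. Then there are $\kappa_d>0$ and $\omega_d\in(0,1)$, depending only on $L,b,\delta,T,\alpha$, such that every solution of (13) satisfies, for $k\ge1$,*
$$\begin{aligned}|x_i(k)-\mathsf{avg}(k)|\le{}&\kappa_d\omega_d^k\|(x-\mathsf{avg}\,\mathbf 1,\,Lv-w)(0)\|\\&+\kappa_d\frac{1-\omega_d^k}{1-\omega_d}\max_{0\le l<k}\|(f-\Delta\mathsf{avg}\,\mathbf 1,\,\Delta w)(l)\|.\end{aligned} \tag{16}$$

*Proof.* Lemma 6 gives $\|\Phi(k,j)\|\le\kappa_0\mathrm e^{c\alpha/N}\omega_d^{k-j}$ with $\omega_d=\mathrm e^{-c\alpha/(NT)}$. The pair $(x-\mathsf{avg}\,\mathbf 1,\,L^\dagger(Lv-w))$ obeys the internal dynamics with input $(f-\Delta\mathsf{avg}\,\mathbf 1,-L^\dagger\Delta w)$. Summing its response gives (16) with $\kappa_d=\kappa_0\mathrm e^{c\alpha/N}\max\{1,1/\lambda_2\}$. ∎

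This is the conclusion of [1, Theorem 5], without a dwell time or a finite set of modes. The cost in stepsize is small. Let $\bar d$ be the supremum of the stepsizes for which every constant nonzero weight matrix $E\preceq bI$ gives Schur dynamics. Small multiples of $I$ force $\bar d\lambda_N\le1$, and $E=bI$ forces $\bar db\le\phi(\bar d\lambda_N)$. Hence $\bar d(\lambda_N+b/5)\le1.3$, and every $\delta<\bar d/1.3$ satisfies (14) and (15).

Stability of the individual modes is not enough by itself. Take $\delta\lambda_N=1$ and alternate between $\delta E=0$ and $\delta E=\frac54I$. The two-step matrix of the last mode has trace $-1$ and determinant $-1/4$, so it has the eigenvalue $-(1+\sqrt2)/2<-1$. This instability persists when $\delta\lambda_N$ is slightly below one and the zero weights are made slightly positive. Both one-step matrices are then Schur.

## VI. Distributed Containment Control under Arbitrary Switching

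We adopt the containment model of [1]. A follower that observes at least one leader sets $\eta_i=1$ and takes the centroid of those leaders as $r_i$. Every other follower sets $\eta_i=0$. When some follower is active, $\mathsf{avg}$ lies in the convex hull of the observed leaders [1, Lemma 6].

We run (13) in each spatial coordinate with $f=0$. We omit the term $\Delta(Er)$ because it injects absolute positions at each change of role, and these need not be bounded.

**Lemma 8.** *Consider a fixed finite set of leaders that stay within distance $R$ of one another and move at most $\gamma$ per step. Suppose some follower is active at every step, and that (14) and (15) hold with $b=1$. Then, however the observation sets change, in each coordinate*
$$\limsup_{k\to\infty}|x_i(k)-\mathsf{avg}(k)|\le\frac{\kappa_d\sqrt N\,(3R+\gamma)}{1-\omega_d}.$$

*Proof.* The convex hull of all the leaders has diameter at most $R$. Each of its points at step $k+1$ is within $\gamma$ of the hull at step $k$. In each coordinate, therefore, $|\Delta\mathsf{avg}|\le R+\gamma$ and $|w_i|\le R$. Apply Theorem 7 with $T=\alpha=1$. ∎

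For instance, six followers on a ring with unit edge weights, communicating at 5 Hz, have $\lambda_N=4$ and $\delta=0.2$. Both stepsize conditions hold.

## VII. Conclusion

We characterized the weights for which the Chung–Kia algorithm on a fixed connected undirected graph is uniformly exponentially stable, and those for which it is asymptotically stable. Neither characterization involves a dwell time: the network needs enough total activity, and at most one agent may be overdamped. For bounded weights with a sum bounded away from zero, we found the worst-case order of the ratio of overshoot to decay rate. For bounded, persistently exciting weights and explicit stepsizes, we also extended the discrete-time guarantee to arbitrary switching and used it for containment.
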